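# A tight exponent under SETH for continuous bilevel knapsack problems with several budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous bilevel knapsack problem with interdiction constraints, with $n$ items, $d$ leader budgets and $m$ follower capacities. The weight vectors are drawn from a prescribed set of rank $r\ge1$. For fixed $m$ and $d$, enumerating the critical items solves the problem in $O(n^{r+1})$ operations. Under the Strong Exponential Time Hypothesis (SETH), we prove that this exponent is tight for every such set: for each $\varepsilon>0$, there is a constant $d$ for which time $O(n^{r+1-\varepsilon})$ is impossible. In particular, the exponent 2 of Carvalho, Lodi and Marcotte is the best one valid for all fixed numbers of budgets, even with unit weights.

For a single budget we obtain a dichotomy under the Exponential Time Hypothesis (ETH). A class of nonnegative follower matrices, closed under selecting and repeating columns, gives a polynomial problem if and only if its rank is bounded.

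**Keywords**— Bilevel programming, Continuous knapsack problem, Interdiction, Fine-grained complexity.

## 1 Model

Knapsack interdiction with binary variables is $\Sigma_2^p$-complete [2]. Carvalho, Lodi and Marcotte [3] showed that it becomes polynomial when both players may use fractions of items. They guess the follower's critical item and solve one linear program per guess, in total time $O(n^2)$. They conjectured that this bound cannot be improved.

Their note raises two questions. Which followers make continuous interdiction polynomial? Must one pay for a whole linear program at every guess? We address both for the model in which each player may have several knapsack constraints:

$$(CBK)\qquad \min_{(x,y)\in[0,1]^n\times[0,1]^n}\ \sum_{i=1}^n p_iy_i\quad\text{subject to}\quad \sum_{i=1}^n v_ix_i\le C_u, \tag{1a}$$

where $y$ solves

$$\max_{y\in[0,1]^n}\ \sum_{i=1}^n p_iy_i\quad\text{subject to}\quad \sum_{i=1}^n w_iy_i\le C_l,\qquad y_i\le 1-x_i\quad(1\le i\le n). \tag{1b}$$

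Here $p_i\in\mathbb Z_+$, while $v_i,C_u\in\mathbb Z_+^d$ and $w_i,C_l\in\mathbb Z_+^m$. The problem of [3] is the case $m=d=1$. For a finite or infinite set $A\subseteq\mathbb Z_+^m$, let $CBK(A,d)$ be the problem with $d$ budgets and all $w_i\in A$. The *rank* of $A$ is the dimension of its linear span.

Write $a^+=\max\{a,0\}$. By duality, the follower's value at $x$ is

$$\min_{\lambda\ge0}\ C_l\cdot\lambda+\sum_{i=1}^n(1-x_i)(p_i-w_i\cdot\lambda)^+. \tag{2}$$

For fixed $\lambda$, let $F(\lambda)$ be the minimum of the objective of (2) over the leader's feasible set. Dualizing the budgets as well, the optimal value of $CBK$ is

$$OPT=\min_{\lambda\ge0}F(\lambda),\qquad F(\lambda)=\max_{\mu\ge0}L(\lambda,\mu), \tag{3}$$

where

$$L(\lambda,\mu)=C_l\cdot\lambda-C_u\cdot\mu+\sum_{i=1}^n\min\{(p_i-w_i\cdot\lambda)^+,\ v_i\cdot\mu\}.$$

All these optima are attained.

We use two standard hypotheses [8, 9]. ETH states that, for some $\delta>0$, 3-SAT on $N$ variables has no $O(2^{\delta N})$ algorithm. SETH states that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT has no $O(2^{(1-\varepsilon)N})$ algorithm. Our lower bounds are for a word RAM, and they hold already for comparing $OPT$ with a given integer.

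Our results are as follows.

- Under SETH, for every $A$ of rank $r\ge1$, the best exponent valid for all problems $CBK(A,d)$ with $d$ fixed is exactly $r+1$ (Theorems 1 and 2).
- Under ETH, bounded rank characterizes the polynomial classes of follower matrices, among those closed under selecting and repeating columns. This holds already for one budget (Theorem 3).
- Under SETH, one cardinality budget and $m\ge2$ capacities with unrestricted weights rule out time $O(n^{m-\varepsilon})$ (Theorem 4).

The first result is the main one. The number of budgets in its lower bound depends on $r$ and $\varepsilon$, and is not explicit. Thus we do not prove the conjecture of [3] for a single budget. For $m=d=1$, Fischer and Woeginger [6] have reported an $O(n\log n)$ algorithm. Moreover, on data of $O(\log n)$ bits, some saving is possible for each fixed $d$ (Proposition 1). We prove that the saving in the exponent must vanish as $d$ grows.

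The enumeration for several capacities appears in Weninger [15]. Ketkov and Prokopyev [10] solve bilevel linear programs with a fixed number of follower constraints in polynomial time. Buchheim and Duer [1] prove W[P]-hardness in that parameter for followers in standard form. Their model allows arbitrarily many leader constraints, and their result does not determine the exponent.

The closest fine-grained result is due to Saha, Xu and Ye [13]. Following Williams [17] and Chen [5], they prove under SETH that maximum inner product needs essentially quadratic time in superconstant dimension. We use their embedding lemma. The new step is to make a constant number of the leader's multipliers compute with the follower's multipliers. All $r$ of the latter then remain free to encode independent choices, which gives the full exponent $r+1$.

## 2 A tight exponent

Let $W=(w_1,\dots,w_n)$ be the follower's matrix. Choose a nonsingular square submatrix, possibly empty, with rows $J$ and columns $I$. The equations $w_i\cdot\lambda=p_i$ for $i\in I$ and $\lambda_j=0$ for $j\notin J$ have a unique solution. We call it *critical* if it is nonnegative. For $m=1$, the critical values are $0$ and the ratios $p_i/w_i$, so Figure 1 is the algorithm of [3] in dual form.

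```
Algorithm ENUM
1: for each critical vector λ do
2:     solve the linear program in x that defines F(λ)
3: end for
4: return the smallest value found and the corresponding x
```
Figure 1: Enumeration of the critical vectors.

**Theorem 1** *Let $W$ have rank at most a constant $r$. Then Algorithm ENUM solves $CBK$ in polynomial time. If $m$ and $d$ are also fixed, it uses $O(n^{r+1})$ arithmetic operations.*

*Proof.* We follow [3, 15]. The hyperplanes $w_i\cdot\lambda=p_i$ cut $\mathbb R_+^m$ into pointed polyhedra. For any $x$, the objective of (2) is nonnegative and affine on each of them. Its minimum is therefore attained at a vertex, and every vertex is critical.

There are at most $\sum_{s\le r}\binom ns\binom ms$ critical vectors. Each leads to a linear program with box constraints and $d$ further rows. For fixed $d$, such a program is solved in $O(n)$ operations [18]. □

We now turn to the lower bound, which rests on four lemmas. A *selection instance* with $r$ classes is one in which $m=r$ and every $w_i$ is a unit vector. Item $i$ belongs to class $j$ if $w_i=e_j$, and the follower takes at most $c_j$ units from class $j$. Any set of rank $r$ can simulate these instances.

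**Lemma 1** *Fix linearly independent $a_1,\dots,a_r\in\mathbb Z_+^m$ and fix $d$. A selection instance with $r$ classes and $n$ items can be transformed, in $O(n)$ operations, into an instance of $CBK(\{a_1,\dots,a_r\},d)$ with $O(n)$ items. The optimal value increases by a known integer, and the bit length of the numbers increases by $O(\log n)$.*

*Proof.* We may assume $c_j\le n$. Add to class $j$ a set of $c_j+1$ dummy items of profit $0$ and cost $C_u+\mathbf 1$. This does not change the optimal value. The leader can remove less than one unit of dummies, so the follower always has an optimal solution that fills every class exactly.

By independence, there is an integer $\kappa$ such that $\|\zeta\|_1\le\kappa\|\sum_j\zeta_ja_j\|_1$ for all $\zeta\in\mathbb R^r$. Put $M=\kappa\max_ip_i$. Give each item $i$ of class $j$ the weight $a_j$ and the profit $p_i+M\|a_j\|_1$. Set $C_l=\sum_jc_ja_j$.

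Fix a feasible $x$, and let $y$ be feasible for the new follower. Let $Y_j$ be the amount taken from class $j$, and let $\Delta=\sum_j(c_j-Y_j)a_j\ge0$ be the slack. The new profit is

$$p\cdot y+M\|C_l\|_1-M\|\Delta\|_1 .$$

Reducing every overloaded class to its capacity removes at most $\kappa\|\Delta\|_1$ units. It therefore lowers $p\cdot y$ by at most $M\|\Delta\|_1$. Hence the new value at $x$ is at most the old value plus $M\|C_l\|_1$. An old optimal solution with $Y=c$ attains this bound. □

The next lemma is the central construction. Let $R\ge Q\ge2$ be integers and write $[Q]=\{1,\dots,Q\}$. Consider a system $Gz\le h$ with integer data, whose first $2r$ variables are named $t_1,\dots,t_r,\sigma_1,\dots,\sigma_r$. Call $\tau\in[Q]^r$ *extendable* if some real vector $z$ satisfies

$$z\ge0,\qquad \mathbf 1\cdot z\le R,\qquad Gz\le h,\qquad t_j=\tau_j,\quad\sigma_j=\tau_j^2\quad(1\le j\le r).$$

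A single selection instance can test all $Q^r$ vectors at once.

**Lemma 2** *Fix $r$ and $d$. From a system with $d-1$ variables and $\rho_0$ rows, one can build in $O(\rho_0+Q)$ operations an integer $T$ and a selection instance with $r$ classes, $d$ budgets and $\Theta(\rho_0+Q)$ items, such that*

$$OPT\ge T\iff\text{every }\tau\in[Q]^r\text{ is extendable}.$$

*All numbers are polynomially bounded in $\rho_0$, $R$ and the absolute values of the entries of $G$ and $h$.*

*Proof.* Append to the system the rows

$$2(2kt_j-k^2-\sigma_j)\le0\qquad(j\in[r],\ k\in[Q]). \tag{4}$$

They hold whenever $\sigma_j=t_j^2$, so extendability is unchanged. Let $\rho\ge rQ$ be the new number of rows, and put $P=3\rho$. Let $K$ be the largest absolute value of an entry of the enlarged $G$ and $h$.

*The items.* We identify the leader's multiplier with $\mu=(z,z_0)\in\mathbb R_+^d$, so there is one budget per variable and one more. For $\lambda\in\mathbb R_+^r$, put

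$$\theta_j=R-\lambda_j,\qquad \delta_j=t_j-\theta_j\quad(j\in[r]),\qquad \delta_0=\delta_1+K(\mathbf 1\cdot\mu-R).$$

An affine function $\lambda_j+v\cdot\mu-p$ describes an item of class $j$ with cost $v$ and profit $p$. The *penalty items* are:

- $2P$ copies of the item described by $\delta_j$, for each $j=0,\dots,r$;
- one item described by $\delta_0+G_iz-h_i$, for each row $i$.

By the choice of $K$, they all have $v\ge0$ and $p\ge R$. Denote the cost of the item $\delta_j$ by $v^{(j)}$, and that of the item of row $i$ by $\bar v_i$.

Let $H:\mathbb R\to\mathbb R$ interpolate the values $H(k)=k^2$, $k\in[Q]$, linearly, with slope $-3P$ to the left of $1$ and slope $3P$ to the right of $Q$. Then

$$H(\theta)=1-3P(\theta-1)+\sum_{k=1}^Q\kappa_k(\theta-k)^+,$$

where $\kappa_1=3P+3$, $\kappa_Q=3P-2Q+1$, and $\kappa_k=2$ otherwise. For each $j\in[r]$ and $k\in[Q]$, create $\kappa_k$ *grid items* of class $j$, with profit $R-k$ and cost $\mathbf 1$. There are $6Pr$ grid items in all.

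Finally, set

$$C_l=4P\mathbf 1+Pe_1,\qquad C_u=\sum_{i=1}^{\rho}\bar v_i+P\sum_{j=0}^rv^{(j)}+\sum_{j=1}^re_{\sigma_j},$$

$$T=PR(r+1+K)+r(3PR-3P-1),$$

where $e_{\sigma_j}$ is the unit vector of the variable $\sigma_j$.

*The Lagrangian.* Define $\tilde L$ from $L$ by two replacements. The term of a penalty item becomes

$$\min\{p-\lambda_j,\ v\cdot\mu\}=v\cdot\mu-(\lambda_j+v\cdot\mu-p)^+,$$

and the term of a grid item becomes $(p-\lambda_j)^+=(\theta_j-k)^+$. The first replacement cannot increase a term, and it is exact when $\lambda\le R\mathbf 1$. The second cannot decrease a term, and it is exact when $\mathbf 1\cdot\mu=R$. Therefore

$$L\le\tilde L\ \text{ if }\lambda\le R\mathbf 1,\qquad\qquad L\ge\tilde L\ \text{ if }\mathbf 1\cdot\mu=R. \tag{5}$$

Using $2\delta^+=|\delta|+\delta$ and collecting the linear terms, we obtain

$$\tilde L=T+\sum_{j=1}^rH(\theta_j)-\Phi,\qquad \Phi=\sum_{j=1}^r\sigma_j+P\sum_{j=0}^r|\delta_j|+\sum_{i=1}^{\rho}(\delta_0+G_iz-h_i)^+. \tag{6}$$

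*Suppose some $\tau$ is not extendable.* Take $\lambda=R\mathbf 1-\tau$, so that $\theta=\tau$, and let $\mu\ge0$ be arbitrary. Put $\xi_j=\sigma_j-2\tau_jt_j+\tau_j^2$. Then $\sigma_j=\tau_j^2+2\tau_j\delta_j+\xi_j$. The row (4) with $k=\tau_j$ contributes $(\delta_0-2\xi_j)^+$ to $\Phi$, and

$$\sigma_j+(\delta_0-2\xi_j)^+\ \ge\ \tau_j^2+|\xi_j|-2Q|\delta_j|-|\delta_0|.$$

Since $P>2Q$ and $P>r$, summing over $j$ gives

$$\Phi\ \ge\ \sum_{j=1}^r\tau_j^2+\sum_{j=1}^r|\xi_j|+\sum_{j=0}^r|\delta_j|+\sum_{\text{other rows }i}(\delta_0+G_iz-h_i)^+ .$$

If $\Phi\le\sum_j\tau_j^2$, then all $\xi_j$ and $\delta_j$ vanish and all rows hold. In that case $\mathbf 1\cdot\mu=R$ and $z$ extends $\tau$, a contradiction. So $\Phi>\sum_jH(\tau_j)$, and (5) and (6) give $L(\lambda,\mu)<T$ for every $\mu\ge0$. The maximum in (3) is attained, hence $OPT<T$.

*Suppose every $\tau$ is extendable.* Let $\lambda\ge0$ be arbitrary, and let $\theta^\circ$ be the point of $[1,Q]^r$ nearest to $\theta$. It is a convex combination of the corners of a unit cube with corners in $[Q]^r$. Let $z$ be the same combination of extensions of these corners, and put $z_0=R-\mathbf 1\cdot z\ge0$.

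Then $Gz\le h$, $t=\theta^\circ$ and $\delta_0=\delta_1$. Moreover $\sigma_j=H(\theta_j^\circ)$, because $H$ is affine between consecutive integers. Each row contributes at most $|\delta_1|$ to $\Phi$, and $\rho\le P$. Thus

$$\Phi\le\sum_{j=1}^r\Big(H(\theta_j^\circ)+3P|\theta_j^\circ-\theta_j|\Big)=\sum_{j=1}^rH(\theta_j).$$

By (5) and (6), $F(\lambda)\ge T$. Hence $OPT\ge T$. □

It remains to write a hard problem as a system with a constant number of variables. A *code* of length $s$, dimension $\ell$ and rate $\gamma$ is a pair of maps $f,g:\{0,1\}^s\to\mathbb Z_+^\ell$ with entries at most $2^{\gamma s}$, such that the integer $f(u)\cdot g(u')$ determines whether $u\cdot u'=0$. We write $S$ for the set of values that this integer takes on orthogonal pairs.

Saha, Xu and Ye [13, Lemma 3.1] prove the following. There are constants $K_0,L_0,w_0$ such that, for all integers $b\ge1$ and $L\ge L_0$, such maps exist with length $bL$, dimension $w_0L$, and entries smaller than $\lceil L^{K_0b\sqrt L}\rceil$. We need tables for the maps, and we obtain them by the Chinese remainder recursion of Chen [5].

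**Lemma 3** *For every $\gamma>0$ there is an $\ell$ such that, for all large $s$, a code of length $s$, dimension $\ell$ and rate $\gamma$ can be tabulated, together with $S$, in time $4^ss^{O(1)}$.*

*Proof.* Take $L\ge L_0$ with $K_0\log_2L/\sqrt L\le\gamma/18$, and let $\ell=w_0L$. Padding with zeros, the quoted result gives codes of dimension $\ell$ and rate $\gamma/9$ for all lengths at least $L$.

Suppose we have a code $(f',g')$ of length $s'=\lceil(\log_2s)^2\rceil$ and fixed rate $\gamma'$. Its inner products are at most $X=\ell\,4^{\gamma's'}$. For large $s$, the prime number theorem provides $\lceil s/s'\rceil$ primes $q_i$ in $(X,2X]$, and they can be found in time $2^{O(s')}$.

Cut $u\in\{0,1\}^s$ into blocks $u^i$ of length $s'$, padding the last with zeros. Let $f(u)$ be the least nonnegative vector congruent to $f'(u^i)$ modulo $q_i$ for all $i$, and define $g$ likewise. Reducing $f(u)\cdot g(u')$ modulo $q_i$ recovers the inner product of the encodings of the $i$th blocks. So $(f,g)$ is a code of dimension $\ell$. Its entries are at most $(2X)^{\lceil s/s'\rceil}=2^{2\gamma's+o(s)}$, so it has rate $3\gamma'$ for large $s$.

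Apply this step twice, starting from a code of rate $\gamma/9$ and length $s''=\lceil(\log_2s')^2\rceil$. Since $2^{s''}=s^{o(1)}$, exhaustive search finds the initial code in time $2^{s^{o(1)}}$. Finally, $S$ is computed by trying all $4^s$ pairs. □

In the *orthogonal vectors problem* with $r+1$ lists, we are given vectors $u_j(k)\in\{0,1\}^D$ for $0\le j\le r$ and $k\in[Q]$. We ask whether one vector can be chosen from each list so that their coordinatewise product is zero. For $\tau\in[Q]^r$, let $u(\tau)$ be the coordinatewise product of $u_1(\tau_1),\dots,u_r(\tau_r)$.

**Lemma 4** *Fix integers $r,c\ge1$ and a number $0<\eta\le1$. There is a constant $d$ with the following property. From lists with $D\le c\log_2Q$ and $Q$ large, one can build a system with $d-1$ variables and $O(Q^{1+\eta})$ rows, such that $\tau$ is extendable if and only if $u(\tau)\cdot u_0(k)\ne0$ for all $k\in[Q]$. The data and $R$ have $O(\log Q)$ bits, and the construction takes time $Q^{1+\eta}(\log Q)^{O(1)}$.*

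*Proof.* We first show that linear inequalities can read a table. Let $\Omega$ be a finite set of integer vectors and let $\psi:\Omega\to\{0,\dots,M\}$. For variables $a_j$, $\alpha_j$ and $\zeta$, consider the $2|\Omega|$ rows

$$\pm\big(\zeta-\psi(\omega)\big)\le M\sum_j(\alpha_j-2\omega_ja_j+\omega_j^2)\qquad(\omega\in\Omega). \tag{7}$$

Suppose $a\in\Omega$ and $\alpha_j=a_j^2$ for all $j$. The right-hand side is then $0$ for $\omega=a$ and at least $M$ otherwise. So (7) holds exactly when $\zeta=\psi(a)$.

Put $s=\lfloor\log_2Q/(2r)\rfloor$ and $\beta=4rc$, so that $D\le\beta s\le2c\log_2Q$. Pad all vectors with zeros and cut them into $\beta$ blocks of length $s$. A superscript $b$ denotes block $b$. Use Lemma 3 to tabulate a code $(f,g)$ of length $s$ and rate $\gamma=\eta/(4c)$. The system has three layers.

1. For each $j\in[r]$ and $b\in[\beta]$, introduce variables $a_{jb}$ and $\alpha_{jb}$. Two tables (7) on $[Q]$, with input $(t_j,\sigma_j)$, force $a_{jb}$ to be the integer with binary digits $u_j(t_j)^b$, and force $\alpha_{jb}=a_{jb}^2$.

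2. For each $b$, introduce an $(\ell+1)\times(\ell+1)$ matrix $Z_b$ of variables. The integers $a_{1b},\dots,a_{rb}$ determine $u(t)^b$. One table per entry, with input $(a_{jb},\alpha_{jb})_{j\in[r]}$, forces $Z_b=\hat f\hat f^{\top}$, where $\hat f=(f(u(t)^b),1)$. Each table has $2^{rs}\le Q$ entries.

3. For each $k\in[Q]$ and $\pi\in S^\beta$, put $\hat g_b=(g(u_0(k)^b),-\pi_b)$ and add the row

$$\sum_{b=1}^{\beta}\hat g_b^{\top}Z_b\,\hat g_b\ge1. \tag{8}$$

The number of variables is the constant $d-1=2r+2r\beta+\beta(\ell+1)^2$. Once $t_j=\tau_j$ and $\sigma_j=\tau_j^2$ are fixed, the first two layers have a unique solution. Its coordinates lie in $[0,Q^2]$, so we take $R=dQ^2$.

At this solution, the left-hand side of (8) is a sum of squares of integers, as in the lifting used in [17]:

$$\sum_{b=1}^\beta\Big(f\big(u(\tau)^b\big)\cdot g\big(u_0(k)^b\big)-\pi_b\Big)^2 .$$

It vanishes for some $\pi\in S^\beta$ exactly when $u(\tau)$ and $u_0(k)$ are orthogonal in every block. This proves the equivalence.

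The first two layers have $O(Q)$ rows. The third has $Q|S|^\beta\le Q(2\ell)^\beta4^{\gamma\beta s}=O(Q^{1+\eta})$ rows. The bounds on the data and on the time follow, since $4^s\le Q$. □

**Theorem 2** *Assume SETH. For every $r\ge1$ and $\varepsilon>0$, there is a $d$ such that, for every $m$ and every set $A\subseteq\mathbb Z_+^m$ of rank $r$, the problem $CBK(A,d)$ cannot be solved in time $O(n^{r+1-\varepsilon})$. This holds even when all numbers have $O(\log n)$ bits.*

*Proof.* We may assume $\varepsilon<1$. Under SETH there is a $c$ such that the orthogonal vectors problem with $r+1$ lists and $D\le c\log_2Q$ has no $O(Q^{r+1-\varepsilon/2})$ algorithm. This is the standard reduction of [16]: sparsify the formula [9], split its variables into $r+1$ parts, and list for each partial assignment the clauses that it does not satisfy.

Put $\eta=\varepsilon/(2r+2)$ and take $d$ from Lemma 4. Given the lists, apply Lemma 4, then Lemma 2, then Lemma 1 with $r$ independent vectors of $A$. The result is an instance of $CBK(A,d)$ with $Q\le n=O(Q^{1+\eta})$ items and numbers of $O(\log n)$ bits. Its optimal value is below a known integer exactly when the lists contain an orthogonal tuple.

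An $O(n^{r+1-\varepsilon})$ algorithm would therefore solve the orthogonal vectors problem in time

$$O\big(Q^{(1+\eta)(r+1-\varepsilon)}\big)=O\big(Q^{r+1-\varepsilon/2}\big),$$

including the construction. This contradicts the choice of $c$. □

For $A=\{1\}$, the follower simply takes the $C_l$ most profitable units that remain. Even for this follower, under SETH, no exponent below 2 works for all fixed $d$. The same construction gives a weaker barrier with an explicit number of budgets.

**Example 1** *Hopcroft's problem asks whether one of $Q$ points in the plane lies on one of $Q$ lines. Suppose all data are integers of $O(\log Q)$ bits, and translate the points to have nonnegative coordinates.*

- *Take $r=1$, and let $t_1$ be the index of a point $(X,Y)$.*
- *Five tables (7) produce $X$, $Y$, $X^2$, $XY$ and $Y^2$.*
- *Each line $aX+bY+c=0$ gives the row $(aX+bY+c)^2\ge1$, which is linear in these five variables.*

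*There are seven variables in all. By Lemma 2, Hopcroft's problem reduces to $CBK(\{1\},8)$ with $O(Q)$ items. A near-linear algorithm for eight budgets would thus improve, on such inputs, the $O(Q^{4/3})$ bound of [4].*

To end this section, we show that $d$ must depend on $\varepsilon$ in Theorem 2. The argument is a standard use of range searching.

**Proposition 1** *Fix $m$, $d$ and a set $A\subseteq\mathbb Z_+^m$ of rank $r\ge1$. On numbers of $O(\log n)$ bits, $CBK(A,d)$ can be solved in time $n^{r+1-1/(m+d+1)}(\log n)^{O(1)}$.*

*Proof.* Regard the items as points $(p,w,v)\in\mathbb R^{m+d+1}$. The value $L(\lambda,\mu)$ and a supergradient in $\mu$ are determined by the sums of the points in the two regions $0<p-w\cdot\lambda\le v\cdot\mu$ and $p-w\cdot\lambda>v\cdot\mu$. After $O(n\log n)$ preprocessing, a partition tree [11] returns these sums in time $n^{1-1/(m+d+1)}(\log n)^{O(1)}$.

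For a critical $\lambda$, the hypograph of $L(\lambda,\cdot)$ over $\mathbb R_+^d$ is a polyhedron whose inequalities have $O(\log n)$ bits. The ellipsoid method [7] therefore computes $F(\lambda)$ with $(\log n)^{O(1)}$ queries. We do this for the $O(n^r)$ critical vectors, and solve the program in $x$ only for the best one. □

## 3 A single budget

With one budget, the rank still separates the polynomial cases from the others. Call a class $\mathcal W$ of nonnegative integer matrices *closed* if, for each $W\in\mathcal W$, every matrix whose columns are columns of $W$ also lies in $\mathcal W$. In other words, items may be deleted, reordered and repeated. The number of rows need not be bounded.

**Theorem 3** *Assume ETH, and let $\mathcal W$ be closed. Then $CBK$ with one budget, binary-encoded data and follower matrix in $\mathcal W$ is solvable in polynomial time if and only if the matrices of $\mathcal W$ have bounded rank.*

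*Proof.* Sufficiency is Theorem 1. For necessity we use Subset Sum with $N$ nonnegative integers of $O(N)$ bits. The textbook reduction from 3-SAT and sparsification [9] show that, under ETH, it has no $O(2^{\delta N})$ algorithm for some $\delta>0$.

Consider first one class of a selection instance, with capacity $1$, profits $p_1>\dots>p_q>0$ and costs $0<v_1\le\dots\le v_q$. Let $\varphi(\theta)$ be the least value that the leader can enforce by spending at most $\theta$. For every $\lambda$, the ratios $(p_i-\lambda)^+/v_i$ are nonincreasing in $i$. By (2), it is optimal to interdict the items in order. Hence $\varphi$ interpolates linearly the values

$$\varphi(v_1+\dots+v_i)=p_{i+1}\qquad(0\le i\le q,\quad p_{q+1}=0),$$

and is zero afterwards.

Fix $r$. Split the $N$ integers into $r$ groups of equal size, padding with zeros, and put $Q=2^{\lceil N/r\rceil}$. Let $s_{j0}=0,s_{j1},\dots,s_{j,Q-1}$ be the subset sums of group $j$. Let $b\ge0$ be the target, and let $M$ be $b+2$ plus the sum of all the integers. Define the *marks*

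$$\theta_{jk}=2(Mk^2+s_{jk})\quad(0\le k<Q),\qquad \Theta_j=\theta_{j,Q-1}.$$

Class $j$ has capacity $1$. For $1\le k<Q$, it contains two items of cost $(\theta_{jk}-\theta_{j,k-1})/2$, with profits

$$\Theta_j-\theta_{j,k-1}\qquad\text{and}\qquad\Theta_j-\tfrac12(\theta_{j,k-1}+\theta_{jk})+1 .$$

By the choice of $M$, the costs are at least $2$ and nondecreasing, and the profits are decreasing. The description of $\varphi$ then shows that $\varphi_j(\theta)\ge\Theta_j-\theta$ for all $\theta\ge0$, with equality exactly at the marks of class $j$.

The leader divides the budget among the classes. So $OPT\ge\sum_j\Theta_j-C_u$, with equality exactly when $C_u$ is a sum of one mark from each class. Consequently, the Subset Sum instance is solvable if and only if equality holds for one of the budgets $C_u=2(Mi+b)$, $0\le i\le rQ^2$.

Suppose that the ranks in $\mathcal W$ are unbounded, and that the problem has an algorithm of polynomial degree $\gamma\ge1$. For any fixed $r$, choose $r$ independent columns of a matrix of $\mathcal W$. Lemma 1 turns our instances into instances with matrices in $\mathcal W$ and size $QN^{O(1)}$. Subset Sum is then solved in time $2^{(\gamma+2)N/r}N^{O(1)}$. Taking $r>(\gamma+2)/\delta$ contradicts ETH. □

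If the weights are unrestricted, one budget already forces all of the exponent $m+1$ except at most one unit. The proof encodes assignments by residues, an idea that goes back to Stockmeyer and Meyer [14]. For the related halfspace discrepancy problem, a similar bound is derived in [12] from the affine degeneracy conjecture.

**Theorem 4** *Assume SETH, and fix $m\ge2$ and $\varepsilon>0$. Then $CBK(\mathbb Z_+^m,1)$ cannot be solved in time $O(n^{m-\varepsilon})$, even when all $v_i=1$ and all numbers have $O(\log n)$ bits.*

*Proof.* We may assume $\varepsilon<1$. Take a $k$-CNF formula with $N$ variables, $N$ large, and put $s=\lceil2\log_2N\rceil$. Split the variables into $m$ parts, each made of $\beta=\lceil N/(ms)\rceil$ groups of at most $s$ variables. Give each group its own prime in $(2^s,2^{s+1})$.

A vector $\lambda\in\mathbb Z_+^m$ encodes an assignment: a group of part $j$ with prime $q$ reads its values from the last bits of $\lambda_j\bmod q$. By the Chinese remainder theorem, every assignment is encoded by a vector with even entries at most $Q=2^{(s+1)\beta+1}$. Put $\Gamma=m2^{k(s+1)}Q=2^{N/m+o(N)}$.

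We form a list of pairs $(a,\chi)$, with $a\in\mathbb Z_+^m$ and $\chi:\{0,\dots,\Gamma\}\to\{0,1\}$.

- For each clause, consider the at most $k$ primes of the groups that it meets. Choose $a_j<2^{k(s+1)}$ congruent to $1$ modulo those of part $j$, and to $0$ modulo the others. Then $a\cdot\lambda\equiv\lambda_j\pmod q$ for each such prime $q$ of part $j$. Set $\chi(i)=1$ exactly when the values read from the residues of $i$ falsify the clause.
- For each $j\in[m]$, take $a=e_j$ and $\chi(i)=i\bmod2$.

Extend each $\chi$ by linear interpolation, and with slope $1$ beyond $\Gamma$. The function $E(\lambda)=\sum\chi(a\cdot\lambda)$, summed over all pairs, is nonnegative on $\mathbb R_+^m$. The pairs of the second kind force any zero of $E$ to have even integer entries. Hence $E$ has a zero if and only if the formula is satisfiable.

Put $\kappa_i=1-\chi(i)+\chi(i-1)\in\{0,1,2\}$. Comparing slopes and the values at $\Gamma$ shows that, for $\theta\ge0$,

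$$\chi(\theta)+\Gamma-\chi(\Gamma)=\theta+\sum_{i=1}^{\Gamma}\kappa_i\min\{(i-\theta)^+,1\}. \tag{9}$$

For each pair and each $i$, create $\kappa_i$ items of profit $i$ and weight $a$. Let $n_0$ be the total number of these items. Add $n_0$ items of profit $1$ and weight $0$. Set all costs to $1$, and put $C_u=n_0$ and $C_l=\sum a$.

The function $L(\lambda,\cdot)$ is nondecreasing on $[0,1]$ and nonincreasing afterwards. Thus, by (9),

$$F(\lambda)=L(\lambda,1)=E(\lambda)+T,\qquad T=\sum\big(\Gamma-\chi(\Gamma)\big).$$

So $OPT=T$ exactly when the formula is satisfiable. There are $O(N^k)$ clauses, hence $n=2^{N/m+o(N)}$. An $O(n^{m-\varepsilon})$ algorithm would solve $k$-SAT in time $2^{(1-\varepsilon/m)N+o(N)}$ for every $k$, contradicting SETH. □

## 4 Generalization

As in [3], the leader may minimize an arbitrary linear function $c^x\cdot x+c^y\cdot y$. We assume that the follower breaks ties in the leader's favour. This model contains $CBK$, so all our lower bounds apply to it.

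Theorem 1 also remains valid. Its proof shows that (2) always has a critical minimizer. A feasible response $y$ is therefore optimal exactly when it is complementary to some critical $\lambda$. This means that:

- $y_i=1-x_i$ whenever $p_i>w_i\cdot\lambda$;
- $y_i=0$ whenever $p_i<w_i\cdot\lambda$;
- capacity $j$ is tight whenever $\lambda_j>0$.

For a given $\lambda$, each pair $(x_i,y_i)$ then ranges over a segment or a triangle, and the pairs are linked by $m+d$ rows. For fixed $m$ and $d$, this is a linear multiple-choice knapsack problem with a fixed number of linking rows, which takes $O(n)$ operations [18].

Thus, for arbitrary linear leader objectives as well, the dichotomy of Theorem 3 holds under ETH. Under SETH, $r+1$ is again the best exponent valid for all fixed numbers of budgets. The exact exponent for a given small number of budgets is not determined here.
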